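# Little Has a Price: Limits of XOR Noise on Hard Labels in Federated Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated co-training obtains differential privacy by XOR-ing shared hard labels with data-independent noise. We show that this design has a cost that no local learner, sensitivity bound, noise correlation, or consensus mechanism can remove. Let $m$ clients each hold $n=rd$ examples, where $d$ is the VC dimension and $r\ge1$. If the privacy parameters of each client's messages sum to $\epsilon\le1$, the worst-case excess risk of the shared model is at least of order

$$\min\Big\{1,\ \frac1{\sqrt{mr}}+\frac1{\epsilon r^{3/4}\sqrt m}+\frac1{\epsilon^2mr}\Big\}.$$

For classifiers that label the cells of a fixed partition, a one-round protocol with enough public data attains this rate. Unrestricted private protocols for the same class pay only $1/(\epsilon r\sqrt m)$ for privacy. Both bounds extend to labels with $q$ levels and noise modulo $q$, the upper bound for even $q\le 8/\epsilon$, and about $1/\epsilon$ levels close the gap. For one client, the lower bound is tight up to logarithms for every VC class, if approximate privacy and exponentially long messages are allowed.

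## 1 Introduction

*How much can be learned from hard labels that are made private by flipping bits?* In federated co-training (FedCT), introduced by Abourayya et al. (2025), clients share predictions on a public unlabeled dataset and train on their consensus. The private variant, DP-FedCT, encodes a client's predictions as a binary matrix $f(D)$ and releases $f(D)\oplus B$. This is the XOR mechanism of Ji et al. (2021). The noise $B$ is calibrated to the number of bits that one example can change, which Abourayya et al. analyze through algorithmic stability (their Proposition 2 and Corollary 1).

There are several natural ways to improve this approach. One could sharpen the sensitivity bound, design less sensitive learners, correlate the noise more carefully, replace majority voting, or use more rounds. We bound what all of these can achieve together.

The obstacle is that flipping the same bits twice restores the input. With Laplace noise, the effects of changed examples accumulate, and $1/\epsilon$ changes become visible. With XOR noise, of any distribution and applied to any function $f$, it takes order $1/\epsilon^2$ changes. Tab. 1 shows the consequence for learning.

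| Messages | Optimal excess risk (capped at 1) | First term dominates when |
|---|---|---|
| Any private mechanism | $\frac1{\sqrt{mr}}+\frac1{\epsilon r\sqrt m}$ | $r\gtrsim\epsilon^{-2}$ |
| Any XOR mechanism | $\frac1{\sqrt{mr}}+\frac1{\epsilon r^{3/4}\sqrt m}+\frac1{\epsilon^2mr}$ | $r\gtrsim\epsilon^{-4}$ |

*Table 1: Minimax rates of the shared model, up to constants, for labeling $d$ fixed cells with $r=n/d\ge1$, $\epsilon\le1$, and enough public data.*

This paper contributes:

- (i) a lower bound for every VC class and all interactive protocols whose messages are each made private by XOR noise, or more generally by additive noise modulo $q$;
- (ii) a one-round protocol matching it up to constants on fixed partitions, and an inefficient, approximately private XOR protocol matching it up to logarithms for one client and every VC class;
- (iii) a sharp group privacy bound: under pure privacy, an XOR mechanism reveals no more about $k$ changed examples than $k$ independent randomized responses.

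## 2 Related Work

**Privacy in Federated Learning:** Optimal rates for record-level privacy against an untrusted server are known for convex optimization (Lowy and Razaviyayn 2023), nonparametric regression (Cai et al. 2024), and, up to logarithms, M-estimation (Auddy et al. 2026). The first row of Tab. 1 is a rate of this familiar kind. Bounds that apply to all private mechanisms cannot give the second row. Our proof uses standard tools from this area: Assouad's method with couplings (Acharya et al. 2021) and the decomposition of Fisher information over clients (Barnes et al. 2020).

**Restricted noise mechanisms:** Ji et al. (2021) and Jiang et al. (2022) give sufficient conditions for correlated XOR noise to be private. We know of no earlier lower bound on learning that is specific to it. The closest result is that of Bun et al. (2018), who show that group privacy degrades as $\sqrt k$ in the local model. Their argument needs each record to be randomized separately. Here each bit may depend on all records, and the noise may be arbitrarily correlated. We use the Fourier representation of translation-invariant Hilbert metrics instead, which is standard in metric embedding (e.g., Austin et al. 2010). The power of real-valued noise addition is studied for selection by Leeman and Manurangsi (2025) and for partition selection by Harrison and Manurangsi (2026).

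**Private semi-supervised learning:** PATE (Papernot et al. 2017) perturbs vote counts at a trusted aggregator, so our bounds do not apply to it. With public unlabeled data, one data holder can learn any VC class with excess risk $\tilde O(\sqrt{d/n}+d/(\epsilon n))$ (Beimel et al. 2013; Alon et al. 2019). Dagan and Feldman (2020) nearly determine how stable the predictions of an accurate learner can be. Our lower bound persists even at constant sensitivity.

## 3 Federated Learning with Perturbed Labels

**Preliminaries:** Let $\mathcal H$ be a class of functions from a countable set $\mathcal X$ to $\{\pm1\}$, with VC dimension $d\ge1$. Clients $1,\dots,m$ hold datasets $D^1,\dots,D^m$, each consisting of $n\ge d$ examples drawn iid from $\mathcal D$. We write $r=n/d$. The public dataset $U$ is drawn independently from the marginal of $\mathcal D$ and may have any size. The *excess risk* of a classifier is its error under $\mathcal D$ minus the infimum of that error over $\mathcal H$.

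Neighboring datasets differ in one example. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbors $D,D'$ and events $E$. Throughout, $c,C>0$ denote universal constants.

**Protocols:** A *$q$-ary protocol* produces a transcript $\Pi$ with a bounded but otherwise arbitrary number of messages. For message $t$, it uses $U$ and the earlier messages to choose a client $i$ and to draw a public seed. Together, these determine a length $N$, a map $f$ from datasets to $\mathbb Z_q^N$, and a distribution $\nu$ on $\mathbb Z_q^N$. The message consists of the seed and

$$f(D^i)+B \pmod q,\qquad B\sim\nu\text{ drawn afresh}.$$

Given the history, this message must be $(\epsilon_t,\delta_t)$-DP in $D^i$. The protocol has *budget* $\rho$ if, along every history, each client's messages satisfy

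$$\sum_t(\epsilon_t^2+\delta_t)\le\rho .$$

A *shared model* is computed from $(U,\Pi)$. A *local model* may also use its owner's raw data, say $D^1$, with no privacy constraint.

DP-FedCT is a protocol with $q=2$, whatever its learners and consensus mechanism. Indeed, once the training seeds are fixed, a client's predictions are a function of its data and the history. Our definition also admits sensitivity bounds that hold only with high probability over a message's seed. An overall $(\epsilon,\delta)$ guarantee with $\delta\le1/2$, obtained by basic or advanced composition, gives $\rho\le\epsilon^2+\delta$.

**A Lower Bound:** Define

$$\Phi_q=\frac1{\sqrt{mr}}+\frac1{r\sqrt{m\rho}}+\frac1{r^{3/4}\sqrt{m\rho q}}+\frac1{m\rho q\,r}.$$

**Proposition 1.** *Let $\mathcal H$ have VC dimension $d\le n$, and let $q\ge2$ and $\rho>0$. For every $q$-ary protocol with budget $\rho$, the worst-case expected excess risk is at least*

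*(a) $c\min\{1,\Phi_q\}$ for a shared model;*

*(b) $c\min\{r^{-1/2},\Phi_q\}$ for a local model.*

*Proof (sketch).* Changing $k$ examples at one client moves the transcript by $O(\rho k\min\{k,q\})$ in squared Hellinger distance. Consider $d$ shattered points with nearly balanced labels. A client's label count at one point fluctuates by about $\sqrt r$. Its messages therefore retain at most an $O(\rho q\sqrt r)$ fraction of its Fisher information, which is of order $r$. This gives the third term of $\Phi_q$. A direct coupling gives the fourth. ∎

App. A contains the full proof. The first two terms hold for arbitrary private messages, while the last two are caused by the form of the noise.

Training alone already achieves $O(r^{-1/2})$. By part (b), co-training with XOR noise can improve on this by more than a constant factor only if $m\rho\sqrt r\gtrsim1$. Without the restriction to XOR noise, the corresponding condition is $m\rho r\gtrsim1$.

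**A Matching Approach:** Fix a partition of $\mathcal X$ into $d$ nonempty cells, such as the leaves of a given decision tree. Let $\mathcal H$ consist of all labelings of the cells. In Algorithm 1, the public points in a cell compare the client's label sum with different thresholds.

For even $q\le8/\epsilon$, set

$$w=\lceil q/4\rceil,\qquad L=\lceil n/w\rceil,\qquad R=\max\Big\{\sqrt r,\ w,\ \frac{640}{mw\epsilon^2}\Big\}.$$

Let $|b|$ be the cyclic distance from $b\in\mathbb Z_q$ to $0$, and let $A=\{w,\dots,q/2\}$. The labels, noise, votes, and weights are

$$g_l(K)=\min\{w,\max\{0,K-lw\}\},\qquad \nu(b)=\frac1q\Big(1+\frac\epsilon4\Big(\frac q4-|b|\Big)\Big),$$

$$\varphi=\mathbf 1_A-\mathbf 1_{A+q/2},\qquad \omega_l=\omega_{-l-1}=\big(1+(lw/R)^2\big)^{-1/3}\quad(l\ge0).$$

> **Algorithm 1: Threshold Label Sharing**
>
> 1. In each cell $j$ with at least $2L$ public points, index $2L$ of them by $l=-L,\dots,L-1$.
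> 2. **At client $i$:** let $K_{ij}$ be the sum of the labels of $D^i$ in cell $j$. For each indexed point, send $Y_{ijl}=g_l(K_{ij})+B_{ijl}\bmod q$, with independent $B_{ijl}\sim\nu$.
> 3. **At the server:** label cell $j$ with the sign of $\sum_{i,l}\omega_l\varphi(Y_{ijl})$. Break ties and label unused cells arbitrarily.

For $q=2$, clients send hard labels of sensitivity at most two through randomized response, and the server takes a weighted majority vote in each cell.

**Proposition 2.** *Let $\mathcal H$ be the labelings of $d\le n$ fixed cells. Let $0<\epsilon\le1$, let $q\le8/\epsilon$ be even, and let $|U|\ge2nd\sqrt{mr}$. In Algorithm 1, each client sends one $\epsilon$-DP message. For every $\mathcal D$, the expected excess risk is at most $C\Phi_q$, with $\rho=\epsilon^2$.*

The proof is in App. B. Taking the better of Algorithm 1 and local training also matches Prop. 1(b).

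If $1/\epsilon\le q\le8/\epsilon$, the third term of $\Phi_q$ is at most the geometric mean of the first two, and the fourth is at most the second. Thus about $1/\epsilon$ label levels recover the unrestricted rate. This proves both rows of Tab. 1.

**Communication Complexity:** Each client sends at most $2Ld$ symbols, once. The lower bound allows messages of any length. Also, noisy $q$-ary symbols can be written in binary without loss. The cost of XOR noise therefore comes from binarizing *before* perturbing.

## 4 Differential Privacy under XOR Noise

For pure privacy, the information that one XOR message carries about a group of examples has an exact worst case.

**Proposition 3.** *Let $\mathcal M(D)=f(D)\oplus B$ be $\epsilon$-DP, where $\epsilon>0$, $f$ is any map into $\{0,1\}^N$, and $B$ has any data-independent distribution. Let $p=1/(1+e^\epsilon)$, and let $D,D'$ differ in $k$ examples. Then there is a randomized map that sends $\mathrm{Ber}(p)^{\otimes k}$ to the law of $\mathcal M(D)$ and $\mathrm{Ber}(1-p)^{\otimes k}$ to the law of $\mathcal M(D')$.*

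The proof is in App. C. Randomized response on the private labels attains the bound. The same pair of distributions is extremal for $k$-fold composition (Kairouz et al. 2015), so for XOR mechanisms group privacy obeys the composition theorem.

For example, take $\epsilon=0.1$ and two equally likely datasets whose counts differ in $50$ examples. The Laplace mechanism identifies the dataset with probability about $0.96$. No XOR mechanism exceeds about $0.64$.

For one client, the loss of a factor $\epsilon$ in Prop. 1 is tight for every class.

**Proposition 4.** *Let $\mathcal H$ have VC dimension $d\le n$, and let $|U|=n$, $0<\epsilon\le1$, and $0<\delta\le1/2$. There is a single $(\epsilon,\delta)$-DP XOR message, possibly of length exponential in $d$, that yields a shared model with expected excess risk*

$$O\Big(\sqrt{d/n}+\frac{d\log^3(en)\log(en/\delta)}{\epsilon^2n}\Big).$$

The construction is in App. D. Its bits encode a stable choice of hypothesis rather than predictions on $U$. Combining it with Prop. 1(a) for $m=1$, $q=2$, and $\rho=2\epsilon^2$ gives the following.

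**Corollary 1.** *Let $0<\epsilon\le1$ and $0<\delta\le\min\{\epsilon^2,1/2\}$. For every class of VC dimension $d\le n$, the minimax excess risk of a shared model computed from public unlabeled data and one $(\epsilon,\delta)$-DP XOR message of unrestricted length is*

$$\min\Big\{1,\ \sqrt{\frac dn}+\frac d{\epsilon^2n}\Big\},$$

*up to factors polylogarithmic in $n$ and $1/\delta$.*

## 5 Discussion and Conclusion

Better sensitivity bounds can improve DP-FedCT, but they cannot bring it to the optimal private rate. On fixed partitions, the privacy terms stop dominating only at about $\epsilon^{-4}$ examples per dimension per client, compared with $\epsilon^{-2}$ for unrestricted mechanisms.

Our bounds concern the worst case and do not predict accuracy on a particular benchmark. They assume that each message is private because of its data-independent noise. They do not cover privacy that relies on secret training randomness, shuffling, or a trusted aggregator. We leave open the optimal XOR rate for general classes with many clients, and for general classes under pure privacy.

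The results also suggest a remedy: perturb a finer quantity than a bit. On fixed partitions, about $\log_2(1/\epsilon)$ bits per label suffice.

## A Proof of Proposition 1

Write $H^2(P,P')=\sum(\sqrt p-\sqrt{p'})^2$, with integrals in place of sums for continuous seeds. We use that $H^2$ is jointly convex and that $\mathrm{TV}\le H$.

**Lemma 1.** *For a distribution $\nu$ on $\mathbb Z_q^N$, let $\Delta(a)=H^2(\nu,\nu(\cdot-a))$. Then*
$$\Delta(a_1+\dots+a_k)\le\min\{k,q/2\}\sum_{j=1}^k\Delta(a_j).$$

*Proof.* Let $\psi=\sqrt\nu$. Plancherel's identity gives
$$\Delta(a)=\sum_\chi|\hat\psi(\chi)|^2\,|1-\chi(a)|^2,$$
where $\chi$ ranges over the characters. It suffices to treat one character.

The numbers $z_j=\chi(a_j)$ are $q$-th roots of unity, and $|1-\prod_j z_j|\le\sum_j|1-z_j|$. Cauchy–Schwarz gives the factor $k$. Each $|1-z_j|$ is either zero or at least $2\sin(\pi/q)\ge4/q$. Therefore also
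$$\Big|1-\prod_jz_j\Big|^2\le2\sum_j|1-z_j|\le\frac q2\sum_j|1-z_j|^2.\qquad∎$$

**Lemma 2.** *The laws of an $(\epsilon,\delta)$-DP message on neighboring datasets satisfy $H^2\le2(\epsilon^2+\delta)$.*

*Proof.* At an outcome with $p\ge p'$, put $\bar p=\min\{p,e^\epsilon p'\}$. The function $x\mapsto(\sqrt x-\sqrt{p'})^2$ has derivative at most one, so
$$(\sqrt p-\sqrt{p'})^2\le(p-\bar p)+\bar p(1-e^{-\epsilon/2})^2\le(p-e^\epsilon p')_++p\epsilon^2/4.$$
These outcomes contribute at most $\delta+\epsilon^2/4$. The remaining outcomes are symmetric. ∎

**Lemma 3.** *Fix $U$. If two tuples of datasets differ in $k_i$ examples at client $i$, their transcript laws satisfy*
$$H^2\le2\rho\sum_ik_i\min\{k_i,q/2\}.$$

*Proof.* Fix a history after which client $i$ speaks, and join its two datasets by $k_i$ steps between neighbors. For each seed, apply Lemma 1 to the increments of $f$ along this path. Average over the seed, whose law does not depend on the dataset, and apply Lemma 2. The two laws of this message then satisfy
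$$H^2\le2k_i\min\{k_i,q/2\}(\epsilon_t^2+\delta_t).$$

It remains to show that if the conditional squared distances sum to at most $\beta$ along every history, then the transcripts have $H^2\le\beta$. We use induction on the number of messages and the affinity $\sum\sqrt{pp'}=1-H^2/2$. Suppose the first message has squared distance $\beta_1$. Every continuation has affinity at least $1-(\beta-\beta_1)/2$. The total affinity is thus at least
$$(1-\beta_1/2)\big(1-(\beta-\beta_1)/2\big)\ge1-\beta/2.\qquad∎$$

**The hard distributions.** Let $x_1,\dots,x_d$ be shattered by $\mathcal H$. For $\theta\in[-\frac12,\frac12]^d$, draw $x$ uniformly from these points and let $\mathbb E[y\mid x_j]=\theta_j$. The law of $U$ does not depend on $\theta$. Let $V=(U,\Pi)$ in part (a), and $V=(U,\Pi,D^1)$ in part (b).

For $\theta\in\{\pm\alpha\}^d$, each wrongly labeled point adds $\alpha/d$ to the excess risk. Call $\alpha\le1/2$ *admissible* if changing one sign of $\theta$ always moves the law of $V$ by at most $1/2$ in total variation. If $\alpha$ is admissible and the signs are uniform, each point is mislabeled with probability at least $1/4$. Some $\theta$ therefore has expected excess risk at least $\alpha/4$.

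**The fourth term.** Couple the datasets for two sign vectors that differ in one coordinate, so that each example differs with probability $\alpha/d$. Then $\mathbb Ek_i=\alpha r$. In part (a), Lemma 3 and convexity give $H^2\le m\rho qr\alpha$. Hence
$$\alpha=\min\Big\{\frac12,\frac1{4m\rho qr}\Big\}\quad\text{is admissible in part (a).}\tag{1}$$

**Decomposition over clients.** Fix all coordinates except $\theta_j=s\in[-\frac12,\frac12]$. Client $i$ has score
$$Z_i=\sum_{(x,y)\in D^i:\,x=x_j}\frac{y-s}{1-s^2},\qquad \mathbb EZ_i=0,\qquad\mathbb EZ_i^2=\frac r{1-s^2}\le\frac{4r}3.$$
Put $J_i=\mathbb E\big[\mathbb E[Z_i\mid V]^2\big]$, so that $J_i\le4r/3$.

The likelihood of a fixed transcript is a product of factors, each depending on at most one dataset. The datasets are therefore independent given $V$. For $i\ne i'$, this implies
$$\mathbb E\big[\mathbb E[Z_i\mid V]\,\mathbb E[Z_{i'}\mid V]\big]=\mathbb E[Z_iZ_{i'}]=0.$$
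Thus, for every event $E$,
$$\Big|\frac{d}{ds}\Pr_s[V\in E]\Big|=\Big|\mathbb E\Big[\mathbf 1_E(V)\sum_i\mathbb E[Z_i\mid V]\Big]\Big|\le\Big(\sum_iJ_i\Big)^{1/2}.\tag{2}$$

**The information from one client.** Consider a client $i$ whose raw data is not part of $V$. Let $F$ consist of $U$, the other datasets, and everything in $D^i$ except the labels at $x_j$. Condition on $F$. Let $M$ be the number of examples of $D^i$ at $x_j$, and let $S$ be the number of positive labels among them. Then $S$ is binomial and
$$Z_i=\frac{2(S-\mathbb ES)}{1-s^2}.$$

Let $P_S$ be the transcript law given $S$. The positive positions form a uniform subset of size $S$, and subsets of different sizes can be coupled to be nested. Lemma 3 and convexity give
$$H^2(P_S,P_{S'})\le2\rho\,|S-S'|\min\{|S-S'|,q/2\}.\tag{3}$$

Let $g(\Pi)=\mathbb E[S\mid\Pi]-\mathbb ES$ and $v=\mathbb Eg^2$, and let $S'$ be an independent copy of $S$. Writing $Pg$ for the mean of $g$ under $P$, we have
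$$v=\operatorname{Cov}(S,g)=\tfrac12\mathbb E\big[(S-S')(P_Sg-P_{S'}g)\big].$$
Cauchy–Schwarz gives $|Pg-P'g|\le H(P,P')(2Pg^2+2P'g^2)^{1/2}$. A second application yields
$$v\le\tfrac12\Big(\mathbb E\big[(S-S')^2H^2(P_S,P_{S'})\big]\Big)^{1/2}(4v)^{1/2}.$$
Together with (3), this shows
$$v\le\rho\min\big\{2\,\mathbb E|S-S'|^4,\ q\,\mathbb E|S-S'|^3\big\}.$$

The difference $S-S'$ is a sum of $M$ independent symmetric variables in $\{-1,0,1\}$, each of variance at most $1/2$. Its fourth moment is at most $M/2+3M(M-1)/4\le M^2$, so its third absolute moment is at most $M^{3/2}$.

Now average over $F$. Since $M\sim\mathrm{Bin}(n,1/d)$ and $r\ge1$, we have $\mathbb EM^2\le2r^2$ and $\mathbb EM^{3/2}\le2r^{3/2}$. The view $V$ is a function of $(F,\Pi)$, so Jensen's inequality gives
$$J_i\le\frac4{(1-s^2)^2}\,\mathbb Ev\le29\rho\min\{r^2,qr^{3/2}\}.$$

**Conclusion.** Let $J=\min\{r,\rho r^2,\rho qr^{3/2}\}$. Then $(mJ)^{-1/2}$ is the largest of the first three terms of $\Phi_q$.

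In part (a), $\sum_iJ_i\le29mJ$. Integrating (2) over $[-\alpha,\alpha]$ shows that $\min\{1/2,1/(22\sqrt{mJ})\}$ is admissible. Together with (1), this proves (a).

In part (b), $\sum_iJ_i\le29(r+mJ)$, so $1/(22\sqrt{r+mJ})$ is admissible. This gives the lower bound $c\min\{r^{-1/2},(mJ)^{-1/2}\}$. Denote the last two terms of $\Phi_q$ by $T_3$ and $T_4$, and note that $T_4=\sqrt r\,T_3^2$. If $T_3\le r^{-1/2}$, then $T_4\le T_3$, so $\Phi_q\le4(mJ)^{-1/2}$. Otherwise $(mJ)^{-1/2}>r^{-1/2}$. Either case gives (b). ∎

The factor $k$ in Lemma 1 is just the triangle inequality for $H$. The same proof therefore gives the first two terms of $\Phi_q$ for arbitrary private messages.

## B Proof of Proposition 2

**Privacy.** Since $|b|+|b+q/2|=q/2$, the values $\nu(b)$ sum to one. Since $q\le8/\epsilon$, each is at least $1/(2q)$. Adjacent values therefore have ratio at most $1+\epsilon/2\le e^{\epsilon/2}$.

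Replacing one example changes $(K_{ij})_j$ by at most $2$ in $\ell_1$. Moreover, $\sum_l|g_l(K)-g_l(K')|\le|K-K'|$. The probability of any message thus changes by a factor of at most $e^\epsilon$.

**The expected vote.** For $g\in\{0,\dots,w\}$ and $y\in A$, we have $0\le y-g\le q/2$. Hence
$$\nu(y-g)-\nu(y+q/2-g)=\frac\epsilon{4q}\Big(\frac q2-2y+2g\Big).$$
Summing over $A$, and using $|A|\ge q/4$, gives
$$\mathbb E\varphi(g+B)=\lambda\Big(g-\frac w2\Big),\qquad\lambda=\frac{\epsilon|A|}{2q}\ge\frac\epsilon8.$$

Let $G:\mathbb R\to\mathbb R$ be the continuous odd function with slope $\omega_l$ on $[lw,(l+1)w]$ for every integer $l$. It is increasing, and concave on $[0,\infty)$. For $|K|\le n$,
$$G(K)=\sum_{l=-L}^{L-1}\omega_l\big(g_l(K)-w/2\big).$$

Put $\gamma(z)=(1+z/R^2)^{-1/3}$, which is convex and decreasing on $[0,\infty)$. Since $R\ge w$, the slope of $G$ at $x\ge0$ lies between $\gamma(x^2)$ and $2\gamma(x^2)$. Also, $\gamma(t^2)\le(x/t)^{2/3}\gamma(x^2)$ for $0<t\le x$. Integration gives
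$$x\gamma(x^2)\le G(x)\le6x\gamma(x^2)\qquad(x\ge0).\tag{4}$$

For a used cell $j$, write the normalized vote as
$$\frac1{m\lambda}\sum_{i,l}\omega_l\varphi(Y_{ijl})=\frac1m\sum_iG(K_{ij})+\zeta.$$
We have
$$\sum_l\omega_l^2\le2+\frac{2R}w\int_0^\infty(1+t^2)^{-2/3}dt\le\frac{10R}w.$$
Given the data, $\zeta$ is a sum of independent, bounded, centered terms. For $x\ge 0$, Hoeffding's inequality gives
$$\Pr[\zeta\le-x]\le e^{-x^2/(2\tau^2)},\qquad\tau^2=\frac{640R}{mw\epsilon^2}\le R^2,\tag{5}$$
and the same bound holds for the upper tail.

**The signal in one cell.** Let $K=K_{ij}$ and $\kappa=\mathbb EK$, and let $\sigma^2$ be $n$ times the probability of the cell. A wrong label costs $|\kappa|/n$. By symmetry, assume $\kappa>0$, and put $u^2=\kappa^2+3\sigma^2+1$ with $u>0$.

Flipping all labels in the cell shows that $\Pr[K=k]\ge\Pr[K=-k]$ for $k>0$. Thus
$$\pi_k=k\big(\Pr[K=k]-\Pr[K=-k]\big)/\kappa$$
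is a probability distribution on the positive integers. Expanding the cube of a sum of $n$ iid variables in $\{-1,0,1\}$ gives $\mathbb EK^3\le\kappa u^2$. Equivalently, $\sum_k\pi_kk^2\le u^2$. By (4) and Jensen's inequality,
$$\mathbb EG(K)\ge\kappa\sum_k\pi_k\gamma(k^2)\ge\kappa\gamma(u^2).\tag{6}$$

For every real $x$, we have $|G(x)-G(u)|\le2\frac{G(u)}u|x-u|$. For $x\ge0$, this follows from concavity. For $x<0$, it follows from $G(u)+G(|x|)\le2G(u+|x|)$ and concavity. Since $\mathbb E(K-u)^2\le\sigma^2+u^2-\kappa^2$, inequality (4) gives
$$\operatorname{Var}G(K)\le144\,\gamma(u^2)^2(4\sigma^2+1).\tag{7}$$

**The error in one cell.** By (6), a wrong or tied vote requires either $\frac1m\sum_iG(K_{ij})$ or $\zeta$ to fall at least $\kappa\gamma(u^2)/2$ below its mean. Put $z=\kappa\gamma(u^2)/\tau$. Chebyshev's inequality, (7), and (5) give
$$\kappa\Pr[\text{wrong}]\le\kappa\min\Big\{1,\frac{576(4\sigma^2+1)}{m\kappa^2}\Big\}+\kappa e^{-z^2/8}\le24\sqrt{\frac{4\sigma^2+1}m}+\kappa e^{-z^2/8}.$$

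Let $a=1+\sigma/R$. Since $R\ge1$,
$$\kappa^3=\tau^3z^3(1+u^2/R^2)\le\tau^3z^3(3a^2+\kappa^2/R^2).$$
If the first summand is the larger one, then $\kappa\le2a\tau z$. Otherwise $\kappa\le2\tau z^3$, because $\tau\le R$. In both cases, $\kappa e^{-z^2/8}\le Ca\tau$.

**Summing over cells.** We have $\sum_j\sigma_j^2=n$, so $\sum_j\sigma_j\le d\sqrt r\le dR$. The used cells therefore contribute at most
$$C\Big(\frac1{\sqrt{mr}}+\frac\tau r\Big).$$
For the three possible values of $R$, the quantity $\tau/r$ is bounded by a constant times the third, second, and fourth term of $\Phi_q$, respectively.

Finally, among any $|U|+1$ points, at most $2Ld$ lie in cells containing at most $2L$ of them. By exchangeability, the unused cells have expected total probability at most $2Ld/(|U|+1)\le1/\sqrt{mr}$. ∎

## C Proof of Proposition 3

Join $D=D_0,\dots,D_k=D'$ by steps between neighbors, and put $a_j=f(D_{j-1})\oplus f(D_j)$. Let $\nu$ be the law of $B$. Privacy implies $\nu(b\oplus a_j)\le e^\epsilon\nu(b)$ for every $b$ and $j$.

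For $z\in\{0,1\}^k$, write $a(z)=\bigoplus_jz_ja_j$, and let $\bar z$ be the complement of $z$. Draw $z$ uniformly and independently of $B$, and set $W=B\oplus a(z)$. Then
$$f(D)\oplus B=f(D)\oplus W\oplus a(z),\qquad f(D')\oplus B=f(D)\oplus W\oplus a(\bar z).$$
It suffices to produce $(W,z)$ from $\mathrm{Ber}(p)^{\otimes k}$ and $(W,\bar z)$ from $\mathrm{Ber}(1-p)^{\otimes k}$ by the same procedure.

Given $W$, the probability of $z$ is proportional to $\nu(W\oplus a(z))$. Flipping one bit changes it by a factor of at most $e^\epsilon$. Given $W$ and any prefix, the next bit is therefore one with probability in $[p,1-p]$. This holds for both $z$ and $\bar z$.

The procedure draws $W$ and then builds a string bit by bit. Suppose the two target probabilities for bit $j$, given $W$ and the current prefix, are $s$ and $s'$. If the $j$-th input bit is $x$, it outputs one with probability $u_x$, where
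$$u_0=\frac{(1-p)s-ps'}{1-2p},\qquad u_1=\frac{(1-p)s'-ps}{1-2p}.$$
Both numbers lie in $[0,1]$ because $s,s'\in[p,1-p]$. They satisfy $(1-p)u_0+pu_1=s$ and $pu_0+(1-p)u_1=s'$, as required. ∎

## D Proof of Proposition 4

We combine public covers (Alon et al. 2019), exponential shifts (Miller et al. 2013), and a stability test in the spirit of Dwork and Lei (2009).

Let $\mathcal H_U$ contain one representative of each labeling of $U$ by $\mathcal H$. Sauer's lemma gives $|\mathcal H_U|\le(en/d)^d$. Put $\Lambda=\lceil3\ln(en)\rceil$ and $\epsilon_0=\epsilon/\Lambda$. Choose an odd integer $\ell=O(\epsilon_0^{-2}\log(\Lambda/\delta))$ such that
$$4\cosh(\epsilon_0/2)^{-(\ell-1)}\le\delta/\Lambda.$$
The message concatenates $\Lambda$ independent copies of the following construction.

**Encoding.** The public seed assigns to each $h\in\mathcal H_U$ an independent exponential variable $\xi_h$ of mean $2\ell$. The score of $h$ is its number of training errors minus $\xi_h$. Let $\mathrm{gap}_h$ be the smallest score of any other hypothesis minus the score of $h$, or $\infty$ if there is no other hypothesis.

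Each $h$ receives a block of $\ell$ bits. The first $\min\{\ell,\lfloor\mathrm{gap}_h/2\rfloor_+\}$ bits are one, and the rest are zero.

Replacing an example changes each gap by at most two. A nonzero block has gap at least two. After the replacement its gap is still nonnegative, so all other blocks remain zero. Hence each copy has Hamming sensitivity at most one.

**Noise and privacy.** Independently for each block, draw $\ell$ iid bits with mean $p=1/(1+e^{\epsilon_0})$, conditioned on having weight less than $\ell/2$. The conditioning event has probability at least $1/2$.

Flipping a fixed bit of a noise vector decreases its probability by a factor of at most $e^{\epsilon_0}$, unless the vector has weight $(\ell-1)/2$. That exception has probability at most
$$2\cdot2^\ell\big(p(1-p)\big)^{(\ell-1)/2}=4\cosh(\epsilon_0/2)^{-(\ell-1)}\le\delta/\Lambda.$$
Each copy is thus $(\epsilon/\Lambda,\delta/\Lambda)$-DP, and the whole message is $(\epsilon,\delta)$-DP.

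**Decoding.** Output any hypothesis that has a noisy block of weight greater than $\ell/2$, or an arbitrary hypothesis if there is none. An all-zero block never passes this test, and an all-one block always does.

Conditioning on the other shifts and using the exponential tail gives
$$\Pr[\mathrm{gap}_h\ge2\ell]\ge e^{-1}\Pr[\mathrm{gap}_h\ge0].$$
The events on the left are disjoint, and some hypothesis always has a nonnegative gap. Each copy therefore contains an all-one block with probability at least $1/e$. The probability that no block passes is at most $(1-1/e)^\Lambda\le1/n$.

A hypothesis that passes minimizes the score in some copy. Its number of training errors exceeds the minimum over $\mathcal H_U$ by at most the largest shift. That shift has expectation at most
$$2\ell\big(1+\ln(\Lambda|\mathcal H_U|)\big)=O\big(\ell d\log(en)\big).$$

**Generalization.** We use the standard VC inequality: for a family of events of VC dimension $O(d)$, the expected largest deviation between empirical and true probabilities on $n$ samples is $O(\sqrt{d/n})$. Applied to the private data, it converts training error to risk. Applied to $U$ and the disagreement sets with a fixed $h^*\in\mathcal H$, it shows that the representative of $h^*$ has expected risk within $O(\sqrt{d/n})$ of that of $h^*$.

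The expected excess risk is therefore $O(\sqrt{d/n}+\ell d\log(en)/n)$. Substituting $\ell$ gives the claim. ∎
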